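# THE POWER OF DECODING IN COT: FROM BLACK-BOX SEPARATIONS TO TOTAL LANGUAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer with Chain-of-Thought (CoT) defines a distribution over reasoning traces. An answer can be extracted from it by decoding greedily, by sampling, by searching for the best trace, or by taking the most probable answer. We determine when one such rule can replace another, for constant-depth, constant-precision transformers that may call an oracle on their chain. To every efficiently verifiable promise problem we associate a *total* language whose CoT length matches the query complexity of the problem, up to a barely superpolylogarithmic factor, under all convex decoding rules at once. It follows that one standard rule can replace another on transformers if and only if it can do so as a black box. We derive two unconditional separations. For any unbounded $\kappa(n)$, some language is solved by $(\log n)^{\kappa}$ sampled steps, while exhaustive search over all chains, by likelihood or by a reward model, needs chains of length $n/(\log n)^{\kappa}$. Moreover, one sampled challenge to an untrusted tool cannot be replaced by unlimited self-consistency. The proofs rest on a multi-switching lemma for prompts whose consistency can be checked in one forward pass.

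## 1 INTRODUCTION

Chain of thought (Wei et al., 2022) lets a language model write intermediate tokens before it answers. The weights only specify a distribution for each token, so a deployed system also needs a decoding rule. It may follow the most likely token, sample, rerank many chains with a reward model, or vote over their answers (Wang et al., 2023). Which of these choices change what a model can compute with a given CoT length?

Circuit complexity makes this question precise. At constant depth and precision, a forward pass is an $\mathsf{AC}^0$ computation (Li et al., 2024). Anonymous (2027) introduced the classes $\mathsf{BPCoT}$ of sampling transformers and showed that the main bounds for greedy transformers carry over to them. That work asks whether sampling can substantially shorten a chain, which other lower bound techniques survive sampling, and how oracle calls affect the model.

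For algorithms that only query bits of their input, the analogous comparisons are well understood. One sample distinguishes strings with $1/4$ of ones from strings with $3/4$ of ones, although no short certificate does. However, this example is a promise problem. On total functions, deterministic query complexity is at most cubic in randomized query complexity (Nisan, 1991). Ordinary random restrictions reduce a transformer to a decision tree on a subcube, where a language is still a total function, so they inherit this limitation.

In this work we remove the obstacle. We encode the input of a promise problem so that one forward pass checks the promise, while a chain of $T$ tokens can access only about $T$ bits of the input. This gives three results.

1. Query complexity transfers to CoT length on total languages, for every convex decoding rule (Theorem 4.2). Thus black-box simulations between rules are the only ones (Theorem 5.1).
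2. Exhaustive search cannot replace sampling, and the gap is almost the largest possible (Theorem 5.2).
3. Interaction with an untrusted tool cannot be replaced even by exact knowledge of the answer probabilities (Theorem 5.3).

In the last two results the upper bounds use no oracle, and the lower bounds hold with every oracle.

**Related work** Xu & Sato (2026) and Mirtaheri et al. (2025) compare sampled CoT with latent and sequential reasoning under complexity assumptions. The sensitivity bounds of Chen et al. (2026), as extended by Anonymous (2027), treat greedy and sampled chains alike. Our oracle model is essentially the compression game of Chattopadhyay & Santhanam (2012). Our transfer theorem is a lifting theorem in the sense of Raz & McKenzie (1999). Cheat sheets (Aaronson et al., 2016) also make promise problems total, with polynomial gaps. The query separations behind our applications go back to Stockmeyer (1985) and Vereshchagin (1992).

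Our encoding builds on randomized group products (Barrington, 1989; Kilian, 1988) and private circuits (Ishai et al., 2003). Miles & Viola (2013), Bogdanov et al. (2019) and Ma & Song (2026) protect randomized computations against $\mathsf{AC}^0$ leakage. We need an exact simulation on fixed encodings, for chains much longer than the cost of reading one bit. Multi-switching is due to Impagliazzo et al. (2012) and Håstad (2014), and the closest switching lemmas are those for parity constraints on grids (Håstad, 2021; Håstad & Risse, 2022). We use the encoding method of Razborov (1995) with a random completion as in Kelley (2021), and a random partition in the style of Buchbinder et al. (2013).

## 2 NOTATION AND PRELIMINARIES

Logarithms are binary, and $\kappa=\kappa(n)$ denotes an arbitrary unbounded nondecreasing function.

### 2.1 Transformers

**Model** We use the probabilistic transformers of Anonymous (2027). A family $\{\mathsf{TF}_n\}$ has constant depth, constant precision, a fixed alphabet $\Sigma$, polynomial embedding size and polynomially many steps. These constants may depend on the family, and no uniformity is required. Prompts are binary strings of length $n$. Since rounded softmax entries need not sum to one, each token is drawn with probability proportional to its entry.

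**Lemma 2.1.** (a) For every family, the next-token distribution is computed from the tape by $\mathsf{AC}^0$ circuits. (b) If $\mathsf{AC}^0$ circuits map each tape to a nonempty subset of $\Sigma$, then some family draws its next token uniformly from that subset.

*Proof.* Part (a) is established in the proof of Theorem 3.1 of Li et al. (2024), and (b) adapts their converse construction. Use one-hot position encodings, and let each position compute the indicator of its (position, token) pair. If all attention scores equal the largest representable number, the normalizing sum saturates and all weights equal $1$. One layer therefore copies the tape into the last position. A feed-forward layer evaluates NOR gates exactly as $\mathrm{relu}(1-\sum u_i)$. Finally, give logit $0$ to the subset and the smallest representable logit to the other tokens. □

**Oracles** An *oracle* is an arbitrary function of $n$ and the chain written so far. When the transformer prints a call symbol, the oracle supplies the next token. It does not see the prompt.

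**Untrusted tools** An *untrusted tool* is called in the same way, but sees the whole tape. A family *verifies* $\mathcal L$ if some tool makes it accept each $\alpha\in\mathcal L$ with probability above $2/3$, and with every tool it rejects each $\alpha\notin\mathcal L$ with probability above $2/3$. Tokens supplied by oracles and tools count as steps.

**Outputs** Two symbols of $\Sigma$ are reserved as output bits. The *output* of a run is the sequence of these bits, followed by the decision ($1$ for accept, $0$ for reject).

### 2.2 Query algorithms

A *promise problem* is a sequence of functions $g:D\to\{0,1\}$ with $\emptyset\ne D\subseteq\{0,1\}^m$. It is *verifiable* if the lengths $m$ increase and the sets $D$ have nondeterministic circuits of size $\mathsf{poly}(m)$.

A *query algorithm* adaptively reads input bits, rolls fair dice, and finally outputs a nonempty binary string. The number of faces of the dice is bounded by a constant for the whole sequence. The *cost* is the maximum, over all executions, of the number of queries and rolls plus the output length.

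## 3 COMPLEXITY CLASSES OF DECODING RULES

**Definition 3.1** (Decoding rule)**.** A *convex decoding rule*, or simply a *rule*, is a pair $\mathcal A=(\mathcal A^0,\mathcal A^1)$ of disjoint convex sets of finitely supported distributions on binary strings, such that $\mathcal A^b$ contains the point mass on $b$.

The following are examples. Outputs are ordered by length and then lexicographically.

| Rule | A distribution belongs to $\mathcal A^b$ when | It models |
|---|---|---|
| $\mathsf{Greedy}$ | $\Pr[b]=1$ | deterministic decoding |
| $\mathsf{Samp}$ | $\Pr[b]>2/3$ | one sampled chain |
| $\mathsf{Cond}$ | $\Pr[b]>2\Pr[1-b]$ | unlimited rejection sampling |
| $\mathsf{Marg}$ | $\Pr[b]>1/2$ | unlimited self-consistency |
| $\mathsf{Search}$ | the largest string in its support ends in $b$ | exhaustive search |

The last rule is convex because the support of a mixture is the union of the supports.

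**Definition 3.2** ($\mathsf{CoT}_{\mathcal A}[T]$)**.** A language $\mathcal L$ is in $\mathsf{CoT}_{\mathcal A}[T(n)]$ if some family always halts within $O(T(n))$ steps and has its output distribution in $\mathcal A^{\mathcal L(\alpha)}$ on every prompt $\alpha$. We write $\mathsf{CoT}^O_{\mathcal A}[T(n)]$ when the family may use an oracle. An *$\mathcal A$-algorithm* for $g$ is a query algorithm whose output distribution is in $\mathcal A^{g(x)}$ for every $x\in D$.

By Lemma 2.1, $\mathsf{Greedy}$ and $\mathsf{Samp}$ give the classes $\mathsf{CoT}[T,\mathsf{poly}(n)]$ and $\mathsf{BPCoT}[T,\mathsf{poly}(n)]$. The rule $\mathsf{Search}$ covers several procedures.

**Proposition 3.1.** Suppose that a family with $O(T)$ steps satisfies one of the following conditions, with ties broken by any fixed order on chains. Then $\mathcal L\in\mathsf{CoT}^O_{\mathsf{Search}}[T]$.

1. Its most likely complete run always decides $\mathcal L$ correctly.
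2. Its best run of positive probability always decides $\mathcal L$ correctly, where runs are scored by the output of a deterministic transformer with $O(T)$ steps.
3. It is deterministic and verifies $\mathcal L$.

*Proof.* In the first two cases, simulate the family and record the probability of each token drawn, or the score of the run. The record has $O(T)$ symbols. Ask the oracle for its rank among all such records, as an $O(T)$-bit string of fixed length, and output the rank followed by the decision. In the third case, replace the tool by uniformly random tokens. □

## 4 TRANSFER OF QUERY BOUNDS TO COT

### 4.1 Locally checkable promises

A *constraint system* $\Phi$ of arity $w\ge1$ is a set of constraints on Boolean variables, each computed by a circuit reading at most $w$ variables. Its size $|\Phi|$ is the total number of variables and gates.

**Theorem 4.1.** *Consider a sequence of satisfiable constraint systems of growing size, and powers of two $k$ with $(\log|\Phi|)^{\omega(1)}\le k\le|\Phi|$. For each system there is a set of valid prompts of length $n=\Theta(|\Phi|k^2)$, each of which encodes a solution of $\Phi$, with the following properties.*

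1. *Validity is decidable in $\mathsf{AC}^0$.*
2. *A transformer can read any variable of the encoded solution, given its index, in $O(k)$ steps.*
3. *Fix a transformer family and a length $1\le T\le\mathsf{poly}(n)$. For large $n$, every solution $y$ has a valid encoding $\mathrm{enc}(y)$ such that a single deterministic procedure does the following. It receives up to $T$ arbitrary tokens, one at a time. Initially and after each token, it returns the exact next-token distribution on $\mathrm{enc}(y)$ followed by the tokens received. In total it makes at most $wT(\log n)^{O(1)}$ queries to $y$.*

*The same holds if the prompts are padded with zeros to polynomial length.*

The exponent in item 3 depends on the family. Notice that this item does not mention how the tokens are chosen, so it applies to every decoder, oracle and tool.

*Proof Sketch.* We draw the constraints as a two-dimensional complex with group elements on its edges, and cut each edge into $k$ pieces. A variable becomes a product of $k$ labels, whereas validity only involves small triangles. Contracting random regions of the complex removes one layer of gates while preserving all solutions. Appendices A–C give the complete proof. □

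### 4.2 General promises

**Theorem 4.2.** *Let $g$ be a verifiable promise problem, and let $k$ be a power of two with $(\log m)^{\omega(1)}\le k\le m$. There is a language $\mathcal L_g$, supported on lengths $n=n(m)\le\mathsf{poly}(m)$, such that for every rule $\mathcal A$:*

1. *If $g$ has $\mathcal A$-algorithms of cost $Q$, then $\mathcal L_g\in\mathsf{CoT}^O_{\mathcal A}[kQ]$.*
2. *If $\mathcal L_g\in\mathsf{CoT}^O_{\mathcal A}[T]$, then $g$ has $\mathcal A$-algorithms of cost $T(\log m)^{O(1)}$.*

*Proof Sketch.* We attach to the input a locally checkable certificate of the promise and apply Theorem 4.1. Queries to a random certificate can be simulated perfectly with few queries to the input, and convexity lets us average over certificates. The complete proof is in Appendix D. □

In particular, every lower bound technique for query algorithms yields lower bounds for transformers on total languages, however strong the oracle is.

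## 5 RELATIONS BETWEEN DECODING RULES

Call a rule $\mathcal B$ *decidable* if membership in $\mathcal B^0\cup\mathcal B^1$ can be tested in polynomial time from a table of rational probabilities. All the examples above are decidable.

**Theorem 5.1.** *Let $\mathcal A$ and $\mathcal B$ be rules, with $\mathcal B$ decidable. The following are equivalent.*

1. *For every polynomially bounded $T$, we have $\mathsf{CoT}^O_{\mathcal B}[T]\subseteq\mathsf{CoT}^O_{\mathcal A}[\mathsf{poly}(T,\log n)]$.*
2. *Every promise problem with $\mathcal B$-algorithms of cost $Q$ has $\mathcal A$-algorithms of cost $\mathsf{poly}(Q,\log m)$.*

The proof is in Appendix E. A simulation in item 1 may inspect the weights, increase the depth and width, and exploit correctness on every prompt. The theorem shows that this freedom does not make any new simulation possible.

### 5.1 Sampling and search

**Theorem 5.2.** *There is a language in $\mathsf{BPCoT}[(\log n)^\kappa,\mathsf{poly}(n)]$ that is not in $\mathsf{CoT}^O_{\mathsf{Search}}[n/(\log n)^\kappa]$. Conversely, there is a language in $\mathsf{CoT}_{\mathsf{Search}}[(\log n)^\kappa]$ that is not in $\mathsf{CoT}^O_{\mathsf{Samp}}[n/(\log n)^\kappa]$.*

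*Proof.* We may assume $\kappa\le\log\log n$. Let $m\ge8$ be a power of two, and let $k$ be the largest power of two not exceeding $(\log m)^{\kappa(m)/3}$. We keep one value of $m$ for each resulting prompt length.

Orient the hypercube on $m$ vertices. The system $\Phi$ has a bit $x_u$ for each vertex and a flow value in $\mathbb Z_{m/2}$, written in binary, for each edge. The constraint at $u$ is
$$\text{net outflow at }u\equiv x_u-\tfrac m4[u=0]\pmod{m/2}.$$
Summing the constraints gives $|x|\in\{m/4,3m/4\}$. Every such $x$ extends to a solution, by routing along a spanning tree. The arity is $O(\log^2m)$ and the size is $O(m\log^2m)$.

Let $\mathcal L$ consist of the valid prompts that encode a solution with $|x|=3m/4$. A transformer rejects invalid prompts, samples $u$, and returns $x_u$. It takes $O(k)$ steps and is correct with probability at least $3/4$.

We claim that, given a solution and any $m/8$ variables, some solution with the opposite answer agrees with it on those variables. Suppose they involve $t_1$ edges and $t_2$ vertex bits, and delete these edges. In the hypercube, a set of at most $m/2$ vertices has at least as many boundary edges as vertices. Hence the components of size at most $m/2$ contain at most $2t_1$ vertices in total, and the remaining vertices form one component $\Gamma$.

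At most $2t_1+t_2\le m/4$ vertices are outside $\Gamma$ or have a fixed bit. We can therefore flip $m/2$ unfixed bits in $\Gamma$ that hold the majority value. The changes sum to zero modulo $m/2$, so the flow can be repaired along a spanning tree of $\Gamma$. This proves the claim.

Now let a family decide $\mathcal L$ under $\mathsf{Search}$ in $T$ steps. Among all solutions $y$ and all runs of positive probability on $\mathrm{enc}(y)$, choose a pair with the largest output. Feed that run to the procedure of Theorem 4.1. If it makes at most $m/8$ queries, the claim gives a solution $y'$ with the opposite answer on which the same run has positive probability. Its output is also the largest one on $\mathrm{enc}(y')$, a contradiction. Thus
$$T\ge\frac{m}{(\log n)^{O(1)}}\ge\frac{n}{k^2(\log n)^{O(1)}}=\omega\!\left(\frac{n}{(\log n)^{\kappa}}\right).$$

For the converse, take $m$ variables and no constraints, and accept the encodings of nonzero strings. Returning a random variable is correct under $\mathsf{Search}$. The lower bound follows from Theorem 4.1, since OR has randomized query complexity $\Omega(m)$. □

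The first lower bound is optimal up to a factor $(\log n)^{O(\kappa)}$. Indeed, the argument of Adleman (1978) replaces $T$ sampled steps by a vote over $O(n)$ fixed seeds, which takes $O(n(T+\log n))$ greedy steps.

### 5.2 Untrusted tools

**Theorem 5.3.** *There is a constant $c>0$ such that, for every $\kappa$, some language is verified in $O((\log n)^\kappa)$ steps with one exchange with an untrusted tool, but is not in $\mathsf{CoT}^O_{\mathsf{Marg}}[n^{2c}]$. It cannot be verified in $O(n^c)$ steps if the tool must finish writing before the transformer samples.*

*Proof Sketch.* The promise is that most rows of a matrix are nonzero, or most are zero. The transformer samples a row, and the tool points to a one in it. The lower bound follows from Theorem 4.2 and the approximate degree of OR. The complete proof is in Appendix F. □

## 6 CONCLUSIONS

For constant-precision transformers with oracles, comparing decoding rules on total languages is the same problem as comparing them on promise problems in the query model. In particular, sampling and exhaustive search are incomparable, and sampling a challenge for a tool can achieve what unlimited self-consistency cannot.

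Our separations concern chains shorter than the prompt, and the separating languages are artificial. Can the factor $(\log n)^{\omega(1)}$ in Theorem 4.2 be reduced to $\omega(\log n)$? Does that theorem extend to interactive protocols, which are not convex rules? Our methods do not apply at logarithmic precision, where a forward pass can evaluate threshold circuits.

## REFERENCES

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

Anonymous. The impact of randomness in CoT: Addressing stochasticity in formal models. Submitted to *ICLR*, 2027.

D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

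A. Bogdanov, Y. Ishai, and A. Srinivasan. Unconditionally secure computation against low-complexity leakage. *CRYPTO*, 2019.

N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

M. Bun and J. Thaler. Hardness amplification and the approximate degree of constant-depth circuits. *ICALP*, 2015.

A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012.

L. Chen, Z. Li, K. Lyu, B. Peng, and H. Wu. The information bottleneck of chain-of-thought and how latent CoT overcomes it. OpenReview, 2026.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 2014.

J. Håstad. On small-depth Frege proofs for Tseitin for grids. *JACM*, 2021.

J. Håstad and K. Risse. On bounded depth proofs for Tseitin formulas on the grid; revisited. *FOCS*, 2022.

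R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

Z. Kelley. An improved derandomization of the switching lemma. *STOC*, 2021.

J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

Y. Ma and Y. Song. Leakage-tolerant circuits against AC⁰ leakage. IACR ePrint 2026/1154, 2026.

W. Maurer and J. Rhodes. A property of finite simple non-abelian groups. *Proc. AMS*, 1965.

E. Miles and E. Viola. Shielding circuits with groups. *STOC*, 2013.

P. Mirtaheri, E. Edelman, S. Jelassi, E. Malach, and E. Boix-Adserà. Let me think! A long chain-of-thought can be worth exponentially many short ones. *NeurIPS*, 2025.

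N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.

L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.

N. Vereshchagin. On the power of PP. *Structure in Complexity Theory*, 1992.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*, 2022.

K. Xu and I. Sato. A formal comparison between chain of thought and latent thought. *ICML*, 2026.

## A ENCODING CIRCUITS IN COMPLEXES

### A.1 Flat labellings

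Let $G=A_5$, a group of order $60$, and fix $\tau\in G\setminus\{1\}$. The identity represents the bit $0$, and all other elements represent $1$.

A *complex* $X$ is a finite simplicial complex of dimension at most two, and $|X|$ is its number of faces. A *labelling* assigns $h(a,b)\in G$ to each oriented edge, with $h(b,a)=h(a,b)^{-1}$ and the convention $h(a,a)=1$. It is *flat* if $h(a,b)h(b,c)=h(a,c)$ whenever $a,b,c$ lie in a common face.

**Lemma A.1.** Every circuit of size $s$ and fan-in two has a complex of size $\Theta(s)$ and bounded degree, with designated input edges, output edges and constant edges, the latter carrying prescribed labels. Every assignment to the input edges extends uniquely to a flat labelling with these constants. In it, each output edge has label $\tau^b$, where $b$ is the corresponding output on the represented bits. Each label depends only on one input, or on the inputs below one gate.

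*Proof.* We store values on vertex-disjoint oriented edges called registers, starting with one per input. Take distinct registers $(u_1,v_1),\dots,(u_l,v_l)$ holding $x_1,\dots,x_l$, and constants $g_0,\dots,g_l$. Add new vertices $w_0,\dots,w_l$ and constant edges to form the path
$$w_0,u_1,v_1,w_1,\dots,u_l,v_l,w_l.$$
Choose the constants so that its product is $g_0x_1g_1\cdots x_lg_l$. Join $w_0$ to every later vertex and fill in the fan of triangles. Flatness determines the new labels uniquely, and the new register $(w_0,w_l)$ holds the product. In particular, registers can be copied.

By Maurer & Rhodes (1965), every function $G^2\to G$ is a product of constants and copies of its arguments. Hence each gate takes $O(1)$ operations. Whenever a value is needed, copy its current register twice, use one copy and keep the other. Each register is then used at most twice, which bounds the degree. □

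### A.2 Subdivisions

Let $X_q$ be obtained by cutting each edge of $X$ into $q$ edges and each triangle into $q^2$ triangles, with lines parallel to its sides. Then $(X_q)_p=X_{pq}$, and all $X_q$ have degree at most a constant $\Delta$. The *support* of a vertex $v$ of $X_q$ is the set of vertices of $X$ at which its barycentric coordinate is positive. Let $o(v)$ be the first of these in a fixed order.

Every vertex has a coordinate of at least $1/3$, and a step along an edge changes each coordinate by at most $1/q$. Therefore:

$(*)$ The vertices at distance less than $q/3$ from a given vertex have a common element in their supports.

They thus lie in $O(1)$ faces of $X$, and a ball of radius $1\le R<q/3$ has $O(R^2)$ vertices.

Some edges of $X$ will be declared *pinned*. A vertex of $X_q$ is pinned if it is a vertex of $X$ or lies on a pinned edge. A *potential* is a map $\varphi$ from the vertices of $X_q$ to $G$ that equals $1$ on pinned vertices. Potentials form a group, which acts on labellings by $z(u,v)\mapsto\varphi(u)^{-1}z(u,v)\varphi(v)$. For a flat labelling $h$ of $X$, define
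$$Z_q(h,\varphi)(u,v)=\varphi(u)^{-1}\,h(o(u),o(v))\,\varphi(v).$$
This labelling is flat, and its product along an edge $ab$ of $X$ is $h(a,b)$. We write $Z_q(h)$ for it when $\varphi$ is uniformly random.

**Lemma A.2.** Let $K$ be a set of fewer than $q/3$ edges of $X_q$. The restriction of $Z_q(h)$ to $K$ is uniform on one orbit of the potentials. This orbit depends on $h$ only through the pinned edges that contain an endpoint of an edge of $K$.

*Proof.* The first claim holds for any group action. For the second, treat each component of $K$ separately. By $(*)$, some vertex $a$ belongs to all supports in the component. By flatness, its labels are $\chi(u)^{-1}\chi(v)$, where $\chi(v)=h(a,o(v))\varphi(v)$. At unpinned vertices the values $\chi(v)$ are independent and uniform. At a pinned vertex $v$, the value is $1$ or the label of the pinned edge containing $v$. □

### A.3 Valid prompts

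Given labels for the pinned edges, call a labelling of $X_q$ *valid* if it is flat and equals $h(o(u),o(v))$ on each small edge $uv$ inside a pinned edge, where $h$ denotes the given labels. A subdivided triangle is a disc, so the product of a flat labelling around its boundary is $1$. Consequently, the products of a valid labelling along the edges of $X$ form a flat labelling of $X$ with the given pinned labels.

For a system $\Phi$, apply Lemma A.1 to the circuit with one output per constraint. Pin the constant edges, and pin all output edges to $\tau$. The valid prompts are the valid labellings of $X_k$, written with six bits per edge. The products along the input edges represent a solution of $\Phi$.

Validity is a conjunction of conditions on $O(1)$ bits each. A variable is read by printing $k$ successive partial products. By Lemma 2.1(b), this proves items 1 and 2 of Theorem 4.1.

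## B THE SWITCHING LEMMA

Fix $X$ and the labels of its pinned edges. Let $\mathcal H$ be the set of flat labellings of $X$ that extend them. A labelling of $X_q$ is *proper* if it equals $Z_q(h,\psi)$ for some $h\in\mathcal H$ and some potential $\psi$. For a vertex set $U$, let $N_d(U)$ be the vertices at distance at most $d$ from $U$, and let $E_d(U)$ be the edges with an endpoint in $N_d(U)$.

### B.1 Random restrictions

Give each vertex $a$ of $X_q$ an independent uniform *clock* $\lambda_a\in[1,2]$. If a vertex $v$ of $X_{pq}$ has barycentric coordinates $(v_a)$ relative to $X_q$, let $\pi(v)$ be the vertex maximizing $\lambda_av_a$. The support of $\pi(v)$ is contained in that of $v$, so $\pi$ preserves pinned vertices. The set $\pi^{-1}(a)$ is determined by the clocks in $N_1(a)$.

The *carrier* of an edge $uv$ of $X_{pq}$ is the smallest face of $X_q$ containing it. Both $\pi(u)$ and $\pi(v)$ are vertices of the carrier. If they differ, we say that $uv$ is *cut at* $\pi(u)$ and at $\pi(v)$.

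Choose $\theta(v)\in G$ independently and uniformly for each unpinned $v$. For pinned $v$, put $\theta(v)=h(o(\pi v),o(v))$, which is the same for all $h\in\mathcal H$. The *restriction* $\rho=(\pi,\theta)$ maps labellings of $X_q$ to labellings of $X_{pq}$ by
$$\rho(z)(u,v)=\theta(u)^{-1}z(\pi u,\pi v)\,\theta(v).$$

**Lemma B.1.** (a) We have $\rho(Z_q(h,\psi))=Z_{pq}(h,\varphi)$, where
$$\varphi(v)=h(o(v),o(\pi v))\,\psi(\pi v)\,\theta(v).\tag{1}$$
For any fixed $h$, $\psi$ and clocks, $\varphi$ is a uniform potential.

(b) Conditioned on all clocks except $\lambda_a$, a given edge is cut at $a$ with probability at most $96/p$.

*Proof.* The vertices $o(u),o(v),o(\pi u),o(\pi v)$ lie in one face of $X$, so flatness gives the identity in (a). Formula (1) equals $1$ at pinned vertices, and is independent and uniform at the others.

For (b), suppose $\pi(u)=a$ and $\pi(v)=b\ne a$. Then $u_a\ge1/6$. The coordinates of $u$ and $v$ differ by at most $1/p$, so $0\le\lambda_au_a-\lambda_bu_b\le4/p$. This confines $\lambda_a$ to an interval of length $24/p$. There are at most two choices of $b$ and two orientations of the edge. □

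### B.2 Evaluating a DNF

From now on, $r\ge\max(2,\log|X|)$ is an integer and $p,q\ge r^C$, for a sufficiently large constant $C=C(\Delta)$.

A *term* is a conjunction of at most $r$ conditions, each prescribing the label of an edge of $X_{pq}$. A *DNF* is an ordered list of terms. Fix $\rho$. The *vertices* of a term are the unpinned vertices of $X_q$ at which one of its edges is cut. For fixed $h$, its truth on $\rho(Z_q(h,\psi))$ depends only on $\psi$ at these vertices.

A *$U$-variant* of a proper labelling $z$ is its image under a potential that equals $1$ on $U$. Thus the $U$-variants of $Z_q(h,\psi)$ are the labellings $Z_q(h,\psi')$ with $\psi'=\psi$ on $U$. A term is *open at* $(z,U)$ if it holds on $\rho(z')$ for some $U$-variant $z'$ of $z$.

The *scan* of a DNF $F$ on $z$ from $U$ starts with $W=\emptyset$ and repeats the following.

1. If no term is open at $(z,U)$, return $0$.
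2. Take the first open term, and let $S$ be its vertices outside $U$. If $S$ is empty, return $1$.
3. Add $S$ to $W$ and $N_1(S)$ to $U$. If $|W|\ge r$, stop and *overflow*.

Each execution of step 3 is a *move*. We call $W$ an *overflow set* of $F$ at $(z,U)$ if the scan from $U$ on some $U$-variant of $z$ overflows with this $W$. Such a set has $r\le|W|<3r$.

These notions refer to potentials, which a query procedure cannot see. We next show that nearby labels determine them.

**Lemma B.2.** Let $z,\tilde z$ be proper, and let $E$ be a set of edges. Suppose that $z$ and $\tilde z$ agree on each component of $E$ meeting $U$, and that every other component has fewer than $q/3$ edges. Then each $U$-variant of $z$ agrees on $E$ with a $U$-variant of $\tilde z$.

*Proof.* On components meeting $U$, use the same potential. On any other component, all proper labellings lie in one orbit by Lemma A.2. Components are vertex-disjoint, so the choices are compatible. □

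**Lemma B.3.** (a) A scan that does not overflow returns $F(\rho(z))$. Given $z$ on $E_r(U)$, the scan can be performed by a decision tree of depth $O(r^3)$ in the labels of $z$.

(b) For some $R=O(r^3)$ with $R\ge r$, the overflow sets at $(z,U)$ are determined by $z$ on $E_R(U)$.

*Proof.* A true term is always open, and an open term with $S=\emptyset$ is true. This gives correctness. A term depends on at most $r$ edges of $X_q$. Applying Lemma B.2 to these edges shows that its openness is determined by $z$ on $E_r(U)$. The scan therefore only needs the additional labels in $E_{r+1}(W)$, of which there are $O(r^3)$.

For (b), suppose that $\tilde z=z$ on $E_R(U)$ and that a $U$-variant $z'$ of $z$ overflows with $W$. Put $E=E_r(U)\cup E_{r+1}(W)$. A component avoiding $U$ lies in $E_{r+1}(W)$ and has $O(r^3)$ edges. A component meeting $U$ lies within distance $r+1+|E_{r+1}(W)|\le R$ of $U$. Lemma B.2 gives a $U$-variant of $\tilde z$ that agrees with $z'$ on $E$, and it has the same scan. □

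### B.3 Bounding the number of overflows

An *overflow sequence* for DNFs $F_1,\dots,F_j$ consists of a proper $z$ and sets $W_1,\dots,W_j$ such that $W_i$ is an overflow set of $F_i$ at $(z,U_{i-1})$. Here $U_0=\emptyset$ and $U_i=U_{i-1}\cup N_2(W_i)$.

**Lemma B.4** (Switching lemma)**.** For fixed $F_1,\dots,F_j$, the probability over $\rho$ that an overflow sequence exists is at most $2^{-rj}$.

*Proof.* We bound the probability of a sequence with $\sum_i|W_i|=s$, for each $s\ge rj$.

**Step 1: few labellings $h$ need to be considered.** Let $z=Z_q(h,\psi)$ and $E=E_R(U_j)$, so that $|E|=O(sR^2)$. Call a component of $E$ large if it has at least $q/3$ edges. Let $A$ be the set of edges $o(u)o(v)$ of $X$ with $uv$ in a large component.

For each member of $A$, choose such a vertex $u$. Its component has $\Omega(q)$ vertices at distance less than $q/3$ from $u$. By $(*)$, any vertex is this close to the chosen vertices of only $O(1)$ members of $A$. Hence $|A|=O(sR^2/q)\le s/r$.

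For each assignment to at most $s/r$ edges of $X$ that extends to a member of $\mathcal H$, select one extension. The resulting set $\mathcal H_s$ does not depend on $\rho$, and
$$|\mathcal H_s|\le(60|X|+1)^{s/r}\le2^{7s}.$$
Some $h'\in\mathcal H_s$ agrees with $h$ on $A$. Keep $\psi$ on the large components, and use Lemma A.2 on the others. This gives a labelling $Z_q(h',\psi')$ equal to $z$ on $E$. By Lemma B.3(b), it forms an overflow sequence with the same sets. We may thus assume $h\in\mathcal H_s$.

**Step 2: a random completion.** Fix a sequence for each $\rho$ that has one. Let its $i$-th scan take place on $Z_q(h,\psi_i)$, where $\psi_i=\psi$ on $U_{i-1}$. The term of each move is open, so there are values on its set $S$ that satisfy it together with $\psi_i$ on the current $U$. Call a potential *suitable* if it has:

- these satisfying values on each set $S$;
- the values of $\psi_i$ on the other vertices of $N_1(W_i)\setminus U_{i-1}$;
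- the values of $\psi$ on the rest of $U_j$.

These sets are disjoint and contain at most $(\Delta+1)^2s$ vertices. An independent uniform potential $\psi^*$ is therefore suitable with probability at least $2^{-O(s)}$.

**Step 3: recovering the sequence.** The *advice* consists of the following data:

- the sizes of the sets $S$ and their grouping into scans;
- for each $a\in S$, the position in the term of an edge cut at $a$, and the position of $a$ in that edge's carrier;
- the values of $\psi_i$ on $W_i$, and of $\psi$ on $N_1(W_i)$.

There are at most $(O(r))^s$ possible advice strings.

A checker receives $h$, the advice, $\psi^*$, and the potential $\varphi^*$ obtained from $\psi^*$ by (1). It may inspect clocks. It maintains a pair of potentials related by (1), starting from $(\psi^*,\varphi^*)$. To change the first potential at a vertex $a$ and update the second, it only needs $\pi^{-1}(a)$, and hence only the clocks in $N_1(a)$.

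For each move of scan $i$, the checker finds the first term of $F_i$ that is true under $Z_{pq}(h,\varphi)$, where $\varphi$ is the current second potential. It reads $S$ from this term and the advice. It fails if this is impossible, or if a named vertex is repeated, pinned or already inspected. It then inspects $N_1(S)$, and fails unless every named edge is cut at its named vertex. Finally, it resets the first potential on $S$ to $\psi_i$. At the end of the scan, it inspects $N_2(W_i)$ and resets the first potential on $N_1(W_i)$ to $\psi$.

Suppose that $\psi^*$ is suitable and the advice is correct. At each move, the first potential then agrees with $\psi_i$ on the current $U$ and has the satisfying values on $S$. The term of that move is true, and all earlier terms are false because they are not open. So the checker finds the correct term. All previously inspected vertices lie in the current $U$, which $S$ avoids. The checker therefore succeeds.

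**Step 4: the checker rarely succeeds.** Fix any $h$ and any advice. By Lemma B.1(a), the clocks are independent of $(\psi^*,\varphi^*)$, so fix this pair as well. When the checker names a set $S$ without failing, the clocks in $S$ are uninspected. Choose an independent set $I\subseteq S$ of size at least $|S|/(\Delta+1)$, and condition on all clocks outside $I$. A carrier contains at most one vertex of $I$, so the tests for the vertices of $I$ are independent. By Lemma B.1(b), the whole check succeeds with probability at most $(96/p)^{s/(\Delta+1)}$.

Take a union bound over $\mathcal H_s$ and the advice, and divide by the probability from Step 2. A sequence of total size $s$ exists with probability at most
$$\left(O(r)\,p^{-1/(\Delta+1)}\right)^s\le4^{-s}.$$
Summing over $s\ge rj$ proves the lemma. □

## C SIMULATION OF TRANSFORMERS BY QUERIES

We prove item 3 of Theorem 4.1. Fix any sequence of at most $T$ tokens. By Lemma 2.1(a), the next-token distribution is computed from the prompt by a polynomial-size circuit with a constant number $D$ of layers of NOR gates, over literals and constants.

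Choose $r_1=\Theta(\log n)$ such that $r_1\ge\log|X|$ and $2^{r_1/2}$ bounds the total size of $T+1$ such circuits. Let $r_{i+1}=\Theta(r_i^3)$ be the depth bound of Lemma B.3(a). Let $p$ be the least power of two above $r_D^C$, and put $q_i=k/p^i$. Since $k=(\log n)^{\omega(1)}$, we have $q_D\ge r_D^C$ for large $n$.

We will choose restrictions $\rho_i$ from labellings of $X_{q_i}$ to labellings of $X_{q_{i-1}}$. For a solution $y$, let $h_y\in\mathcal H$ have input labels $\tau^{y_1},\tau^{y_2},\dots$. Set
$$z^D=Z_{q_D}(h_y,1),\qquad z^{i-1}=\rho_i(z^i),\qquad \mathrm{enc}(y)=z^0.$$
By Lemma B.1(a), every $z^i$ is proper and $z^0$ is a valid encoding of $y$. Each label of each $z^i$ depends on at most one label of $h_y$, and thus on at most $w$ variables.

**The procedure.** For each level $i$, it keeps a set $U^i$, initially empty, and the labels of $z^i$ on $E_{R_i}(U^i)$, where $R_i$ is given by Lemma B.3(b). These persist from one token to the next.

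For the current circuit, it builds a decision tree over $z^i$ for each gate in layer $i$. The literals have trees of depth one over $z^0$. A gate in layer $i\ge1$ is the negation of the DNF formed by the accepting paths of its children's trees, and this DNF has width at most $r_i$.

While one of these DNFs has an overflow set $W$ at $(z^i,U^i)$, the procedure takes the first such set, adds $N_2(W)$ to $U^i$, and reads the newly required labels. We call this a *repair*. By Lemma B.3(b), the labels already read suffice to decide whether a repair is needed and to choose it.

When no repair is needed, no scan on $z^i$ overflows. Lemma B.3(a) then gives each gate a tree of depth at most $r_{i+1}$ that is correct on $z^i$. Branches that overflow, or that fit no proper labelling, return $0$. Building these trees takes no queries. Finally, the procedure evaluates the trees of the $O(1)$ output gates.

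**Choice of the restrictions.** Suppose $\rho_1,\dots,\rho_{i-1}$ have been fixed so that the repairs below level $i$ read at most $T(\log n)^{O(1)}$ labels, for every proper $z^{i-1}$ and every token sequence. The DNFs arising at level $i$ are determined by the tokens and the values of those labels. Hence there are at most $2^B$ possible collections of DNFs, for an integer $B=T(\log n)^{O(1)}$, and each has at most $2^{r_i/2}$ members.

The repairs at level $i$ form an overflow sequence. By Lemma B.4, the probability that some collection allows $j=B+1$ repairs is at most
$$2^B\,2^{r_ij/2}\,2^{-r_ij}<1.$$
Fix $\rho_i$ for which none does. Each repair reads $O(r_iR_i^2)$ labels, so the induction continues. Including the final trees, the procedure reads $T(\log n)^{O(1)}$ labels, each at a cost of at most $w$ queries. □

## D PROOF OF THE TRANSFER THEOREM

We prove Theorem 4.2. Apply Lemma A.1 to the nondeterministic circuit for $D$, obtaining a complex $Y$. Pin its constant edges, its output edge with label $\tau$, and the edge of each input bit $x_i$ with label $\tau^{x_i}$. The witness edges stay unpinned.

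Put $t=3m+1$. The system $\Phi$ has variables for $x$ and for a labelling $z$ of $Y_t$, and states that $z$ is valid for the pinned labels determined by $x$. It has constant arity and polynomial size. By Appendix A.3, every solution $(x,z)$ has $x\in D$. Conversely, each $x\in D$ has a flat labelling $h_x$, obtained from a witness, and $(x,Z_t(h_x))$ is always a solution.

Apply Theorem 4.1 to $\Phi$, padding so that the prompt lengths are distinct. Let $\mathcal L_g$ consist of the valid prompts that encode a solution $(x,z)$ with $g(x)=1$.

**Upper bound.** Reading all of $x$ is an $\mathcal A$-algorithm, so we may assume $Q\le m+1$. The transformer rejects invalid prompts immediately. Otherwise it follows the query algorithm in rounds of fixed length $O(k)$. The oracle names the next action in $O(\log m)$ tokens. The transformer then reads the requested bit, rolls the die, or prints an output bit. Lemma 2.1(b) implements each step.

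**Lower bound.** Let a family with an oracle decide $\mathcal L_g$ under $\mathcal A$ in $O(T)$ steps. Run the procedure of Theorem 4.1, drawing each token from the returned distribution or computing it from the oracle. Since precision is constant, a token takes one bounded die roll. We obtain a query algorithm of cost $Q=T(\log m)^{O(1)}$ whose output distribution on every solution $(x,z)$ belongs to $\mathcal A^{g(x)}$.

If $Q\ge m$, read all of $x$ instead. Otherwise, simulate this algorithm on $(x,Z_t(h_x))$, generating each label when it is first requested. Fewer than $t/3$ labels are requested. By Lemma A.2, the next label is conditionally uniform on a subset of $G$. This subset is determined by the earlier labels and by the pinned edges touched so far. Each label therefore costs $O(1)$ queries to $x$ and one die roll.

The simulation is exact. Its output distribution is a mixture of members of $\mathcal A^{g(x)}$, so it belongs to $\mathcal A^{g(x)}$ by convexity. □

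## E BLACK-BOX SIMULATIONS

We prove Theorem 5.1.

**Item 2 implies item 1.** Let a family with an oracle decide $\mathcal L$ under $\mathcal B$ in $O(T)$ steps. For each prompt, form the table of next-token distributions after all possible chains. It has $m=2^{O(T)}$ bits and determines the answer. The resulting promise problem on tables has $\mathcal B$-algorithms of cost $O(T)$, and hence $\mathcal A$-algorithms of cost $\mathsf{poly}(T)$.

A new transformer follows such an algorithm under the control of an oracle. To answer a query, the oracle prints the relevant chain, and the transformer evaluates the original forward pass using Lemma 2.1. This takes $\mathsf{poly}(T)$ steps in total.

**Item 1 implies item 2.** Let $g$ have $\mathcal B$-algorithms of cost $Q$. Pad its inputs to length $M=4m2^Q$. Extend $g$ to every input on which the algorithm's output distribution lies in $\mathcal B^0\cup\mathcal B^1$. The algorithm has $2^{O(Q)}$ leaves and $\mathcal B$ is decidable, so the new domain has circuits of size $\mathsf{poly}(M)$.

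For each extended function, let $\gamma$ be the least positive integer for which it has an $\mathcal A$-algorithm of cost at most $(\log M)^\gamma$ using dice with at most $\gamma$ faces. It suffices to show that $\gamma$ is bounded.

Otherwise, pass to a subsequence on which $\gamma\to\infty$ and $M$ increases. Let $k$ be the largest power of two not exceeding $(\log M)^{\sqrt\gamma}$. Since cost $M+1$ always suffices, eventually $k\le M$. Theorem 4.2 gives a language in $\mathsf{CoT}^O_{\mathcal B}[k\log M]$. Item 1 and the second part of that theorem then give $\mathcal A$-algorithms of cost $(\log M)^{O(\sqrt\gamma)}$ with bounded dice. This contradicts the definition of $\gamma$. □

## F THE SEPARATION FOR UNTRUSTED TOOLS

We prove Theorem 5.3. Let $\ell$ be a power of two and $m=\ell^2$. On $\ell\times\ell$ binary matrices, let $g=1$ if at least $3/4$ of the rows are nonzero, and $g=0$ if at most $1/4$ are. Take $\mathcal L_g$ from Theorem 4.2, with $k$ as in Theorem 5.2.

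The transformer checks validity, samples a row, and asks the tool for a column. It accepts if the corresponding entry is $1$. This verifies $\mathcal L_g$ in $O(k)$ steps.

For the lower bound we use a product argument in the style of Bun & Thaler (2015). Approximating OR on $\ell$ bits within any constant error below $1/2$ requires degree $\Omega(\sqrt\ell)$ (Nisan & Szegedy, 1994). By duality (Bogdanov et al., 2016), there are distributions $\mu_0,\mu_1$ on $\{0,1\}^\ell$ that have identical marginals on every set of $d=\Omega(\sqrt\ell)$ coordinates and satisfy $\Pr_{\mu_b}[\mathrm{OR}=b]\ge0.9$.

Draw the rows independently from $\mu_b$. By Hoeffding's inequality, $g=b$ except with probability $2^{-\Omega(\ell)}$. An algorithm of cost $Q\le\min(d,\sqrt\ell)$ outputs $1$ with the same probability under the two matrix distributions. On the other hand, its dice are bounded, so any probability different from $1/2$ differs from it by at least $2^{-O(Q)}$. If it were a $\mathsf{Marg}$-algorithm for $g$, the two probabilities would lie on opposite sides of $1/2$ for large $\ell$.

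Thus $\mathsf{Marg}$-algorithms for $g$ have cost $\Omega(m^{1/4})$. Since $n$ is bounded by a fixed polynomial in $m$, Theorem 4.2 gives $\mathcal L_g\notin\mathsf{CoT}^O_{\mathsf{Marg}}[n^{2c}]$ for an absolute constant $c>0$.

Finally, suppose that $\mathcal L_g$ is verified in $T$ steps with a tool that writes first. We follow Vereshchagin (1992). Put $\eta=|\Sigma|^{-T}$, and take the majority of $O(T)$ verifications of the same message, so that the error is at most $\eta/4$. Replace the message by $T$ uniform tokens. The resulting test accepts members with probability at least $\eta/2$ and nonmembers with probability at most $\eta/4$.

With probability $1/2$ run this test, and otherwise accept with probability $1-\eta/3$. This places $\mathcal L_g$ in $\mathsf{CoT}^O_{\mathsf{Marg}}[T^2]$, so $T$ is not $O(n^c)$. □
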